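# A CLASSIFICATION OF THE INDEX THEOREMS FOR TERMINATING BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-state acyclic bandits that are all played to termination, with a payoff that is an arbitrary function of the sequence of outcomes. We find all payoffs for which every such problem has a priority rule that maximizes the expected payoff from every initial state. Up to a term that ignores the order of the outcomes, they form two explicit families, one containing the discounted reward and the other the weighted completion time. Bandits with two nonterminal states already rule out every other payoff, while bandits with one do not.

## I. INTRODUCTION

Priority rules are known to be optimal under several different criteria. Gittins and Jones [GiJ74] treated discounted rewards, and Smith [Smi56] and Klimov [Kli74] linear holding costs. Nash [Nas80] allowed each reward to be multiplied by factors that depend on the states of the idle bandits. Tsitsiklis [Tsi94] reduced the Gittins index theorem to two facts: one state deserves top priority, and removing it leaves a problem of the same kind. Denardo et al. [DPR07, DFR13] carried this method over to exponential utility. Since the argument needs so little, one may ask which other criteria admit its conclusion.

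The earlier converses known to us either fix the form of the criterion or test it on a much larger class of problems. Among sums of delay costs, only linear and exponential costs admit an index rule [RoS84, RoR94]. Among regular discount sequences, only geometric ones do [BeF85, Ch. 6]. Olszewski and Weber [OlW15] study the corresponding question for Pandora's rule. Kozachinskiy [Koz21] shows that a continuous payoff on infinite sequences is a sum with outcome-dependent discounting if every finite Markov decision process has a stationary optimal policy for it. That hypothesis concerns all decision processes, and the conclusion leaves no room for the criteria of Smith and Nash.

This paper settles the question for acyclic bandits that must all be played to termination. The payoff may be any function of the finite sequence of outcomes. We assume no additivity, continuity, boundedness or recursive structure. We also assume no index, only the property in Theorem 2.1 of [Tsi94]: each problem has some priority rule that is optimal from every initial state. We show that this forces either Nash's multiplicative criterion or a multiplicatively reweighted version of Smith's, and we find the exact sign condition that they must satisfy. The new part is necessity. Sufficiency is essentially known, and we prove it by the induction of [Tsi94] so as to cover both families and all boundary cases at once.

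Section 2 contains the model, the classification and the resulting index. Section 3 gives an application and shows that three hypotheses of the theorem cannot be relaxed.

## II. THE TERMINATING BANDIT MODEL

Let $A$ be any set of *outcomes*, and let $A^*$ be the set of finite words over $A$. There are $n$ bandits. Bandit $i$ has a finite set $\mathcal X_i$ of nonterminal states and a terminal state $\dagger$. The sets $\mathcal X_i$ are disjoint and their union is $\mathcal X$. A play at a state $x$ produces an outcome $a$ and moves that bandit to a state $x'$. Given the past, the law of $(a,x')$ depends only on $x$, and it has finite support. Bandits are *acyclic*, meaning that no state can be visited twice.

One bandit is played at a time until all have terminated. We then receive $U(w)$, where $w$ is the word of outcomes and $U:A^*\to\mathbb R$ is the *payoff*. A policy may use the entire past. It is *optimal* if it maximizes $E[U(w)]$ from every initial state, including those in which some bandits are at $\dagger$. A *priority rule* fixes an ordering of $\mathcal X$ and always plays the unfinished bandit whose state comes first.

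A payoff is *symmetric* if it is unchanged when the letters of a word are rearranged. Its expectation is then the same under all policies.

Consider functions $\alpha,\delta:A\to[0,\infty)$ and $\rho,\tau:A\to\mathbb R$. We extend $\alpha$ and $\delta$ multiplicatively to words, with value 1 on the empty word. We call $U$ *standard* if it is a symmetric payoff plus one of the following functions of $w=w_1\cdots w_\ell$,

$$\sum_{k}\alpha(w_1\cdots w_{k-1})\,\rho(w_k)\,\delta(w_{k+1}\cdots w_\ell),\qquad\text{where }\tau=\delta-\alpha, \tag{2.1}$$

$$\sum_{j<k}\rho(w_j)\,\tau(w_k)\prod_{i\ne j,k}\alpha(w_i),\qquad\text{where }\delta=\alpha, \tag{2.2}$$

and if the vectors $v(a)=(\rho(a),\tau(a))$ all lie in a closed half-plane whose boundary passes through the origin.

For example, let an outcome be a reward $R$ together with a duration $T$. Then (2.1) with $\rho=R$, $\alpha=e^{-\beta T}$ and $\delta=1$ is the discounted reward of [Tsi94]. A general $\delta$ multiplies each expected reward by one factor for every idle bandit, as in [Nas80]. If $\alpha=1$, $\tau$ is a duration and $\rho$ is a weight, then (2.2) is a symmetric payoff minus the weighted completion time.

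For both families, cancelling the terms that an interchange leaves unchanged gives

$$U(XabY)-U(XbaY)=\alpha(X)\,\omega(a,b)\,\delta(Y) \tag{2.3}$$

for all outcomes $a,b$ and words $X,Y$, where $\omega(a,b)=\det(v(a),v(b))$.

**Theorem 2.1:** For any function $U:A^*\to\mathbb R$, the following are equivalent in the above model.

a) Every problem has an optimal priority rule.

b) Every problem in which each bandit has at most two nonterminal states has an optimal priority rule.

c) $U$ is standard.

**Proof:** Clearly (a) implies (b).

*Proof that (b) implies (c).* A symmetric payoff is standard, with $\rho=0$, so assume that $U$ is not symmetric. Until the last step we also assume that $A$ is finite. The plan is to locate ties between bandits, read each tie as a linear identity for $U$, and deduce (2.3) from these identities.

Let $\mathcal R$ be the algebra of finite real linear combinations of words, with concatenation as product. Extend $U$ linearly to $\mathcal R$ and write $[f,g]=fg-gf$. We identify $\mathbb R^A$ with the span of the letters.

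A *lottery* is an element $p=\sum_a p_a a$ with all $p_a>0$ and $\sum_a p_a=1$. It represents a bandit that is played once and has outcome law $p$. Let $\Delta$ be the set of lotteries. We will often use the fact that a nonempty open subset of $\Delta$ spans $\mathbb R^A$.

A *job* is an element

$$s=(1-\theta)p+\theta\, rq,\qquad p,q,r\in\Delta,\quad 0\le\theta<1.$$

It represents the following bandit. With probability $1-\theta$, the first play draws an outcome from $p$ and terminates. With probability $\theta$, it draws an outcome from $r$ and the bandit becomes the lottery $q$. The element $s$ determines this bandit. The set $\mathcal J$ of jobs contains $\Delta$, and we give it the topology of convergence of coefficients.

For a finite multiset $S$ of jobs and a word $X$, let $V_X(S)$ be the largest value of $E[U(Xw)]$ obtainable by playing $S$. Let $Q_X(s;S)$ be the largest value obtainable when $s\in S$ is played first. Both are given by finite dynamic programs, and neither depends on the $q$ and $r$ of a job with $\theta=0$. They are therefore continuous in the members of $S$.

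**Lemma 2.1:** There is a total order on $\mathcal J$ such that, whenever $s$ is a largest member of $S$, we have $Q_X(s;S)=V_X(S)$ for every word $X$.

**Proof:** Each triple $(s,S,X)$ imposes a condition on finitely many comparisons. The total orders form a compact subset of $\{0,1\}^{\mathcal J\times\mathcal J}$, so it suffices to meet finitely many of these conditions. Let $F$ be the set of jobs that they involve, and let $k$ bound the sizes of their multisets and the lengths of their words.

Form a problem with $2k|F|$ copies of each job in $F$, and take an optimal priority rule for it. Scan the starting states of the copies in order of priority until some job has appeared $2k$ times. Keep those $2k$ copies. Discard the other copies of that job and everything else scanned so far, and repeat. Each remaining job loses fewer than $2k$ copies per round. We thus obtain a block of $2k$ copies of every job, and the blocks do not interlace. Order $F$ according to these blocks, with higher priority counting as larger, and extend the order to $\mathcal J$.

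Suppose that $s$ is largest in $S$. Using the copies that were kept, start the problem with $S$ and $|X|$ additional copies of $s$, all other bandits being at $\dagger$. With positive probability, the first $|X|$ plays are of copies of $s$ that terminate at once and spell $X$. The rule then faces $S$ and plays $s$. If $Q_X(s;S)<V_X(S)$, it could be improved on this event, which contradicts its optimality. **q.e.d.**

Fix such an order. It need not be continuous, so we write $s\gg t$ if every job in some neighborhood of $s$ is strictly larger than every job in some neighborhood of $t$. The relation $\gg$ is asymmetric, transitive, and open in $\mathcal J\times\mathcal J$.

**Lemma 2.2:** If $s\in S$ and no $t\in S$ satisfies $t\gg s$, then $Q_X(s;S)=V_X(S)$ for every $X$.

**Proof:** For each other member $t_j$ of $S$, there are jobs $s_j\ge t_j'$ arbitrarily close to $s$ and $t_j$, respectively. Replace $s$ by the largest of the $s_j$, and each $t_j$ by $t_j'$. Apply Lemma 2.1 and pass to the limit. **q.e.d.**

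Every nonempty open set $O\subset\Delta$ contains a pair $p\gg q$. Otherwise, repeated use of Lemma 2.2 would show that any $p_1,\ldots,p_k\in O$ can optimally be played in any fixed order. The multilinear form $U(p_1\cdots p_k)$ would be symmetric on $O^k$ for every $k$, and so $U$ would be symmetric.

Write $O\gg O'$ if the relation holds between all members of the two sets. Using the last observation repeatedly, together with openness, we choose nonempty convex open subsets of $\Delta$ such that

$$O_1\gg O\gg O_0,\qquad O^+\gg O'\gg O^-,\qquad O^+,O',O^-\subset O.$$

Fix $p^+\in O^+$ and $p^-\in O^-$. Let $I\subset O$ be the closed segment joining them. Define

$$K=\{f\in\mathcal R:\ U(Xfy^j)=0\text{ for all words }X,\ y\in\mathbb R^A,\ j\ge0\}.$$

This is a left ideal of $\mathcal R$. Since $U(Xfy^j)$ is a homogeneous polynomial in $y$, it suffices to check the defining condition for $y$ in a nonempty open subset of $\Delta$.

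**Lemma 2.3:** Let $m\in O'$, $q\in O_1$ and $r\in\Delta$, and let $h$ be either $r$ or $rq$. For every sufficiently small $\theta\ge0$, there is some $p\in I$ such that
$$[(1-\theta)p+\theta h,\ m]\in K.$$

**Proof:** Put $s_p=(1-\theta)p+\theta h$ and fix $y_0\in O_0$. Since $\gg$ is open and $I$ is compact, for small $\theta$ we have $s_{p^+}\gg m\gg s_{p^-}$, and also $s_p\gg y$ for all $p\in I$ and all $y\in O_0$ near $y_0$.

The sets $\{p\in I:s_p\gg m\}$ and $\{p\in I:m\gg s_p\}$ are disjoint, nonempty and open in $I$. Some $p\in I$ therefore belongs to neither.

Let $S$ consist of $s_p$, $m$ and $j$ copies of such a $y$. Recall that $q\gg m\gg y$. By Lemma 2.2, it is optimal to play $s_p$, then $q$ if it appears, then $m$, and then the copies of $y$. It is also optimal to play $m$ first and the others in the same order as before. Hence
$$U(Xs_p\,m\,y^j)=V_X(S)=U(Xm\,s_p\,y^j).$$
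The point $p$ does not depend on $X$, $y$ or $j$, so $[s_p,m]\in K$. **q.e.d.**

These identities apply only when the rest of the word is a power $y^j$. The next lemma, an elementary part of the Poincaré–Birkhoff–Witt theorem, will remove that restriction.

**Lemma 2.4:** $\mathcal R$ is spanned by the elements $y^j$ and $Z[a,b]y^j$, where $y\in\mathbb R^A$, $j\ge0$, $Z$ is a word and $a,b\in A$.

**Proof:** The span contains the empty word, so it suffices to show that it is closed under left multiplication by a letter $a$. Only $ay^j$ needs attention. The sum $\sum_{i=0}^j y^iay^{j-i}$ is in the span, being the coefficient of $\epsilon$ in $(y+\epsilon a)^{j+1}$. Consecutive terms of this sum differ by $y^i[a,y]y^{j-i-1}$, which is also in the span. Hence so is $(j+1)ay^j$. **q.e.d.**

**Lemma 2.5:** Eq. (2.3) holds with $\omega(a,b)=U(ab)-U(ba)$ and some real functions $\alpha,\delta$ on $A$.

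**Proof:** Write $\equiv$ for equality modulo $K$. For $m\in O'$, let $E_m$ be the span of $[p^+,m]$ and $[p^-,m]$ in $\mathcal R/K$. Lemma 2.3 with $\theta=0$ shows that $\dim E_m\le1$. With $\theta>0$, it shows that

$$[r,m]\in E_m,\qquad [rq,m]\in E_m. \tag{2.4}$$

By linearity, (2.4) holds for all $r,q\in\mathbb R^A$.

Not all commutators $[a,b]$ lie in $K$. If they did, $U$ would agree with its average over rearrangements on all the elements in Lemma 2.4, and would be symmetric. We can therefore pick $m_1,m_2\in O'$ with $c=[m_1,m_2]\notin K$.

Let $O''$ be the nonempty open set of those $m\in O'$ for which $[m,m_2]\notin K$. For such $m$, the spaces $E_m$ and $E_{m_2}$ share the nonzero element $[m,m_2]$, so both equal $\mathbb Rc$. Since $O''$ spans $\mathbb R^A$, we conclude from (2.4) that

$$[r,m],\ [rq,m]\in\mathbb Rc+K\qquad\text{for all }r,q,m\in\mathbb R^A. \tag{2.5}$$

In particular, $[a,b]\equiv\lambda(a,b)c$ for a bilinear form $\lambda$. For $m\in O''$, the fact that $K$ is a left ideal gives
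$$[mm_2,m]=m[m_2,m]\equiv\lambda(m_2,m)\,mc,$$
and the coefficient is nonzero. Thus $mc\in\mathbb Rc+K$ for $m\in O''$, and hence for all $m\in\mathbb R^A$. The identity
$$ca=[m_1a,m_2]-m_1[a,m_2]$$
now shows that $ca\in\mathbb Rc+K$ as well. So there are numbers $\alpha(a)$ and $\delta(a)$ such that $K$ contains

$$[a,b]-\lambda(a,b)c,\qquad ac-\alpha(a)c,\qquad ca-\delta(a)c. \tag{2.6}$$

Extend $\alpha$ and $\delta$ to algebra homomorphisms from $\mathcal R$ to $\mathbb R$. Then $gc\equiv\alpha(g)c$ for every $g\in\mathcal R$.

Let $f$ be any of the elements (2.6). We claim that $U(XfY)=0$ for all words $X,Y$. By Lemma 2.4, it suffices to consider $Y=y^j$ and $Y=Z[a,b]y^j$. The first case holds because $f\in K$. For the second, note that $\alpha(f)=0$, since $\alpha$ vanishes on commutators. Therefore
$$XfZ[a,b]\equiv\alpha(XfZ)\lambda(a,b)c=0,$$
which proves the claim.

We may thus apply the relations (2.6) at any position inside an argument of $U$. This gives
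$$U(X[a,b]Y)=\alpha(X)\lambda(a,b)\delta(Y)U(c).$$
Taking $X$ and $Y$ empty identifies $\lambda(a,b)U(c)$ with $\omega(a,b)$. **q.e.d.**

Extend $\omega$ to a bilinear form. It is nonzero because $U$ is not symmetric. The rank assertion in the next lemma is a version of Fishburn's theorem on transitive skew-symmetric preferences [Fis83].

**Lemma 2.6:** The functions $\alpha$ and $\delta$ are nonnegative on $A$, the form $\omega$ has rank two, and $\omega(m,\cdot)\ne0$ for every $m\in\Delta$.

**Proof:** If $p\ge q$ are lotteries, Lemma 2.1 gives $\alpha(X)\omega(p,q)\ge0$ for all $X$. Taking $X$ empty, we see that

$$\omega(p,q)>0\quad\text{implies}\quad p>q. \tag{2.7}$$

Such a pair exists, and taking $X=a$ gives $\alpha(a)\ge0$.

Suppose that $\delta(a)<0$ for some $a$. The lotteries with $\delta<0$ form a nonempty open set, so we can choose three of them with $\omega$ nonzero on each pair. Name them so that $p>q>m$. Then $\omega(p,q)>0$, and Lemma 2.1 gives
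$$0\le U(pqm)-U(qpm)=\omega(p,q)\delta(m),$$
a contradiction.

Finally, fix $m\in\Delta$ and let $H=\{z\in\mathbb R^A:\omega(m,z)=0\}$. We claim that $\omega$ vanishes on $H\times H$. If not, take $z_1,z_2\in H$ with $\omega(z_1,z_2)>0$. After subtracting multiples of $m$, we may assume that the coordinates of each sum to zero. Put $z_3=-z_1-z_2$. For small $\epsilon>0$, the lotteries $p_i=m+\epsilon z_i$ satisfy
$$\omega(p_1,p_2)=\omega(p_2,p_3)=\omega(p_3,p_1)=\epsilon^2\omega(z_1,z_2)>0,$$
which contradicts (2.7).

Since $\omega\neq0$, it follows that $H\neq\mathbb R^A$, that is, $\omega(m,\cdot)\neq0$. Thus $H$ is a hyperplane, and a nonzero skew-symmetric form that vanishes on a hyperplane has rank two. **q.e.d.**

We now allow $A$ to be arbitrary. The preceding lemmas apply to every finite subset of $A$ over which $U$ is not symmetric. In particular, there are $a_0,b_0\in A$ with $\omega_0=\omega(a_0,b_0)\ne0$. On every finite subset containing them, (2.3) forces
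$$\alpha(d)=U(d[a_0,b_0])/\omega_0,\qquad \delta(d)=U([a_0,b_0]d)/\omega_0.$$
Hence (2.3) holds on all of $A$, with $\alpha,\delta\ge0$.

Put $\sigma=\delta-\alpha$. By (2.3), $U([[a,b],d])=\omega(a,b)\sigma(d)$, so the Jacobi identity gives

$$\omega(a,b)\sigma(d)+\omega(b,d)\sigma(a)+\omega(d,a)\sigma(b)=0. \tag{2.8}$$

If $\sigma(d)\ne0$ for some $d$, let $\tau=\sigma$ and $\rho(a)=\omega(a,d)/\sigma(d)$. If $\sigma=0$, let $\rho(a)=\omega(a,b_0)/\omega_0$ and $\tau(a)=\omega(a_0,a)$. Then $\omega(a,b)=\det(v(a),v(b))$, by (2.8) in the first case and because the rank is two in the second.

Subtract from $U$ the function (2.1) in the first case, and (2.2) in the second. By (2.3), the difference is invariant under adjacent interchanges, so it is symmetric.

It remains to find the half-plane. On a finite set of outcomes containing $a_0$ and $b_0$, Lemma 2.6 shows that the convex set $\{\sum_a m_av(a):m\in\Delta\}$ misses the origin. This set and its closure therefore lie in a closed half-plane bounded by a line through the origin. By compactness of the circle of unit normals, one such half-plane contains $v(a)$ for every $a\in A$. Thus $U$ is standard.

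*Proof that (c) implies (a).* From here on we use only (2.3) and the sign conditions. Rotations preserve determinants, so we may assume that all $v(a)$ lie in the closed upper half-plane. A vector there has a polar angle in $[0,\pi]$, and we assign angle 0 to the zero vector.

Extend $v$ to words by giving the empty word the value 0 and setting
$$v(XY)=v(X)\delta(Y)+\alpha(X)v(Y).$$
Moving a word $W$ past a word $X$ one letter at a time, we obtain from (2.3)

$$U(ZWXY)-U(ZXWY)=\alpha(Z)\det\big(v(W),v(X)\big)\,\delta(Y). \tag{2.9}$$

To accommodate composite plays, we allow a play to produce a word instead of a letter. For a state $x$, let $D(x)$ be the expected value of $\delta$ on the whole remaining output of its bandit, so that $D(\dagger)=1$. Let
$$u(x)=E[v(W)D(x')],$$
where $W$ and $x'$ are the output and next state of a play at $x$. These vectors lie in the closed upper half-plane.

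We prove by induction on $N=|\mathcal X|$ that some priority rule maximizes $E[U(Zw)]$ for every word $Z$ and every initial state. The case $N=0$ is trivial. Otherwise, pick a state $x^*$, of bandit $i^*$ say, for which $u(x^*)$ has the smallest angle. Then

$$\det(u(x^*),u(x))\ge0\qquad\text{for all }x\in\mathcal X. \tag{2.10}$$

**Lemma 2.7:** If bandit $i^*$ is at $x^*$, then playing it first is optimal, for every $Z$.

**Proof:** Sample the path of each bandit in advance, and take any deterministic policy $\pi$. Its output has the form $XWY$, where $W$ comes from the play at $x^*$, and $X=W_1\cdots W_\kappa$ comes from earlier plays at states $x_1,\ldots,x_\kappa$. Let $\pi'$ make the play at $x^*$ first and then simulate $\pi$, using the stored result when $\pi$ calls for it. The output of $\pi'$ is $WXY$.

Split $Y$ into the part $Y^*$ produced by bandit $i^*$ and the part $Y^\circ$ produced by the others. The pair $(X,\delta(Y^\circ))$ is independent of the path of bandit $i^*$. By (2.9), the expected gain of $\pi'$ over $\pi$ is
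$$\alpha(Z)\det\big(u(x^*),\,E[v(X)\delta(Y^\circ)]\big).$$
Furthermore,
$$v(X)\delta(Y^\circ)=\sum_{k\le\kappa}\alpha(W_1\cdots W_{k-1})\,v(W_k)\,\delta(G_k),$$
where $G_k$ is the output of all bandits other than $i^*$ after the $k$th play.

The first $k-1$ plays determine whether $k\le\kappa$ and, if so, the state $x_k$. Conditionally on those plays, the $k$th term has mean $u(x_k)$ times $\alpha(W_1\cdots W_{k-1})$ times a product of values of $D$. This is a nonnegative multiple of $u(x_k)$, so the gain is nonnegative by (2.10). **q.e.d.**

Since $Z$ is arbitrary, backward induction lets us restrict attention to policies that play $x^*$ whenever it is available. If it is available initially, we play it and append its output to $Z$.

In all other cases, we merge each play leading to $x^*$ with the play at $x^*$ that follows it. Nothing relevant is lost, because optimal values depend only on the current states and the word produced so far. The resulting problem has $N-1$ nonterminal states. Its optimal priority rule, with $x^*$ placed first, is optimal for the original problem. **Q.E.D.**

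As in [Tsi94], the induction yields an index. For a standard payoff, apply the following procedure to each bandit by itself.

**Index Algorithm:**

a) Among the remaining nonterminal states, choose $x^*$ so that $u(x^*)$ has the smallest angle. Let $\gamma(x^*)$ be this angle.

b) Remove $x^*$ by merging plays, and recompute $u$. Return to (a) if any nonterminal state remains.

**Theorem 2.2:** If $U$ satisfies the equivalent conditions of Theorem 2.1, then it is optimal to play the unfinished bandit whose state has the smallest index $\gamma$, with ties going to the lowest-numbered bandit.

**Proof:** Removing $x^*$ leaves $D$ unchanged and replaces $u(x)$ by
$$u(x)+E\big[\alpha(W)\mathbf 1\{x'=x^*\}\big]\,u(x^*).$$
The angle of this vector is at least $\gamma(x^*)$. This is trivial if $\gamma(x^*)=0$. Otherwise, it holds because $u(x)$ and $u(x^*)$ are nonzero vectors in the pointed cone of angles $[\gamma(x^*),\pi]$.

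Each bandit thus produces its indices in nondecreasing order, and removals in one bandit do not affect the others. The induction in Theorem 2.1 may therefore remove states in order of index, then of bandit number, then of removal within the bandit. This gives the stated rule. **Q.E.D.**

For the discounted reward, $\beta\cot\gamma(x)$ is the index of [Tsi94]. Polar angles have also been used to order deterministic affine maps [KMS24].

## III. DISCUSSION

Theorem 2.1 turns (2.3) into a test that can be applied to any proposed criterion. We illustrate with risk-sensitive scheduling. Let an outcome be a pair $(h,T)$ of a positive weight and a positive duration, and let
$$C(w)=\sum_k h_k(T_1+\cdots+T_k)$$
be the weighted completion time.

**Corollary 3.1:** Let $g$ be nondecreasing. Every problem of minimizing $E[g(C(w))]$ has an optimal priority rule if and only if $g$ is affine on $(0,\infty)$.

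**Proof:** An affine $g$ gives a standard payoff of type (2.2). Conversely, apply (2.3) with $X$ empty and $Y$ the single outcome $d=(h,T)$. Writing $z=C(ab)$, $z'=C(ba)$ and $t=T_a+T_b$, we get
$$g\big(z+h(t+T)\big)-g\big(z'+h(t+T)\big)=\delta(d)\,\big(g(z)-g(z')\big).$$

Every positive triple $(z,z',t)$ occurs. Indeed, $a=(1,\epsilon)$ and $b=(\epsilon,1)$ give the ratio $z/z'=(2\epsilon+\epsilon^2)/(1+2\epsilon)$, which takes all positive values, and weights and durations can then be rescaled separately.

Hence $g(z+e)-g(z'+e)$ is constant for $e>hT$. Since $d$ is arbitrary, it is constant for all $e>0$. The increments of $g$ on $(0,\infty)$ are thus translation invariant, and a monotone function with this property is affine. **Q.E.D.**

In particular, exponential utility preserves the index theorem for total rewards [DPR07] but not for total holding costs.

We close by showing that condition (b) of Theorem 2.1 cannot be weakened in three natural ways.

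First, one nonterminal state per bandit is not enough. Let $A=\{0,1\}$ and $U(w)=\sum_k w_k/k$. For bandits that are played once, the rearrangement inequality shows that ordering by decreasing probability of a 1 is optimal. However, the gains from replacing $01$ by $10$ after zero, one and two leading zeros are $1/2$, $1/6$ and $1/12$. These do not form a geometric sequence, so (2.3) fails. Two states, the fewest for which plays can be merged, are exactly what is needed.

Second, deterministic bandits are not enough. For them, an increasing transformation of a standard payoff has the same optimal policies. By Corollary 3.1, such a transformation need not be standard.

Third, the rule must be the same for all initial states, as it is in [Tsi94]. Let the outcomes be rock, paper and scissors. Let $U(ab)=1$ when $a$ beats $b$, and let $U$ vanish on all other words. From any fixed initial state only the first decision matters, so some priority rule attains the maximum. But for three single-play bandits producing the three outcomes, no one ordering is correct for all three pairs.
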